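# Step-Size Thresholds and Convergence Rates of Distributed Aggregative Gradient Tracking on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed aggregative gradient tracking (DAGT) and its heavy-ball and Nesterov variants are known to converge for step sizes of order $(1-\rho)^2$, where $1-\rho$ is the spectral gap. On a ring of $N$ agents this is $N^{-4}$. This paper studies the true stability boundary when the agents are drawn independently from a fixed population. For quadratic costs, a test that does not involve the graph separates two behaviours. If the population is unstable under this test, the critical step size on a $D$-dimensional torus is of order $1-\rho$. If it is stable, steps of order $1/\log^2N$ converge on every graph with edge weights bounded below, and steps of order $(\log N)^{-2/D}$ converge on the torus. The latter order is exact whenever some mixture of the agents has a nonconvex cost, and its constant is governed by an entropy minimization problem. The logarithmic step sizes also give global linear convergence for dissipative nonquadratic costs. Finally, we compute the asymptotic convergence factor for stable populations and show that a fixed momentum does not change it.

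## 1 Introduction

In distributed aggregative optimization, each agent's cost depends on its own decision and on a network-wide average. Li, Xie and Hong [1] introduced the problem and the DAGT algorithm, assuming convexity only of the total cost. Liu, Chen, Cai, Xu and Chu [2] added heavy-ball and Nesterov momentum, obtaining DAGT-HB and DAGT-NES.

The explicit step-size ranges in both papers shrink like $(1-\rho)^2$, and the true parameter boundaries are left open in [2]. That paper also asks how momentum affects the rate. It answers this for a quadratic example in which the aggregate enters linearly, so that the optimal decisions are uncoupled. There the convergence factor is the larger of $\rho$ and the centralized factor.

More is known for consensus optimization. Network-independent step sizes are available when every local cost is convex [3]. Finer graph parameters than the spectral gap govern decentralized stochastic gradient descent [4, 5]. Exact worst-case rates of gradient tracking are studied in [6]. Heterogeneous curvature destroys the decomposition into graph modes, and [7] treats it by perturbation. To our knowledge, no earlier work identifies the stability boundary of aggregative tracking on large heterogeneous networks.

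The contributions are as follows. Each applies to all three algorithms, with any fixed momentum coefficient.

1. For stable populations, we raise the guaranteed step size from $(1-\rho)^2$ to order $1/\log^2N$ on arbitrary graphs with edge weights bounded below (Theorem 1). A global version holds for dissipative nonquadratic costs (Theorem 2).
2. On tori, we locate the critical step size. It is of order $1-\rho$ for unstable populations (Theorem 3). For stable ones it is set by rare clusters of about $\log N$ agents (Theorems 4 and 5).
3. We give the asymptotic convergence factor for coupled problems (Theorem 6). In a Cournot model, the condition number and the inverse spectral gap multiply.

Several ideas come from other fields. The stability test is in the spirit of Turing's instability [8] and master stability functions [9]. The role of rare clusters is familiar from Lifshitz tails of self-adjoint random operators [10, 11]. We also use the limit-operator method [12] and a circle-criterion multiplier [13]. Our iteration matrix is not normal, so an unstable cluster need not produce an eigenvalue of the whole network [14]. We overcome this by applying an anti-concentration inequality to the trace of a polynomial in that matrix.

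Section 2 gives the setting. Sections 3 and 4 treat arbitrary graphs and tori. Section 5 discusses momentum, Section 6 works out the two applications of [2], and Section 7 concludes. Two longer proofs are in the Appendix.

## 2 Preliminaries and Problem Setup

### 2.1 Basic Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $K=\frac1N\mathbf 1\mathbf 1^\top$, and $\Delta$ for the Laplacian on $\mathbb R^D$. Kronecker products with identity matrices are suppressed. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ denote constants depending only on the population, the momentum and $D$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

### 2.2 Graph Theory

**Assumption 1.** The graph is connected, and its weight matrix $A=[a_{ij}]$ is symmetric, doubly stochastic and positive semidefinite.

The last property can be arranged by passing to $(I+A)/2$. Put $\mathcal L=I-A$. Its smallest positive eigenvalue is $\lambda_2=1-\rho$. Let $a_{\min}$ be the smallest edge weight and $\Pi_\Lambda$ the spectral projector of $\mathcal L$ for $[0,\Lambda]$. Define
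$$\mathcal E(v)=v^\top\mathcal Lv=\sum_{\text{edges }ij}a_{ij}\|v_i-v_j\|^2 .$$

The *torus* is $(\mathbb Z/n\mathbb Z)^D$, with $N=n^D$ and weight $1/(4D)$ on each edge. Its Laplacian eigenvalues are $D^{-1}\sum_j\sin^2(\pi k_j/n)$, where $k\in\mathbb Z^D$. The case $D=1$ is the ring.

### 2.3 Problem Formulations

The problem is
$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}$$
Agent $i$ keeps trackers $v_i=\operatorname{col}(u_i,s_i)$. Define
$$g_i=\nabla_1f_i(x_i,u_i)+\nabla\phi_i(x_i)s_i,\qquad \psi_i=\operatorname{col}\big(\phi_i(x_i),\nabla_2f_i(x_i,u_i)\big).$$
The three algorithms have the common form
$$\begin{aligned}y_k&=x_k+\gamma(x_k-x_{k-1}),\\ x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha g(y_k,v_k),\\ v_{k+1}&=Av_k+\psi(y_{k+1},v_{k+1})-\psi(y_k,v_k),\end{aligned} \tag{2}$$
with $v_0=\psi(y_0,v_0)$. The last line is explicit when $u$ is updated before $s$. DAGT has $\beta=\gamma=0$, DAGT-HB has $\gamma=0$, and DAGT-NES has $\gamma=\beta$. We fix $\beta\in[0,1)$ and write
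$$\tau=\alpha/(1-\beta).$$
The defect $e_k=\psi(y_k,v_k)-v_k$ satisfies
$$e_{k+1}=e_k+\mathcal Lv_k,\qquad Ke_k=0. \tag{3}$$
We take $(x_k,x_{k-1},e_k)$ as the state.

**Assumption 2.** The agents have independent types $\theta_i$ in a finite set $\Theta$, with a common law $\nu$ of full support. The pair $(f_i,\phi_i)$ equals $(f_{\theta_i},\phi_{\theta_i})$, up to an affine term in $f_i$ and a constant in $\phi_i$. Each $\nabla f_\theta$ is Lipschitz and each $\phi_\theta$ is affine.

The types together with $\nu$ form the *population*. Let $\chi_\theta\in\{0,1\}^N$ indicate the agents of type $\theta$. Assumptions 1 and 2 hold throughout. The next assumption holds everywhere except in Theorem 2 and its applications.

**Assumption 3.** We have $f_\theta=\frac12x^\top P_\theta x+x^\top B_\theta u+\frac12u^\top W_\theta u$ and $\phi_\theta=H_\theta x$, with $P_\theta\succ0$ and $W_\theta$ symmetric. The form $\mathcal Q_\nu$ is positive definite, where for a probability vector $\pi$ on $\Theta$,
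$$\mathcal Q_\pi(x)=2\sum_\theta\pi_\theta f_\theta\Big(x_\theta,\sum_{\theta'}\pi_{\theta'}H_{\theta'}x_{\theta'}\Big).$$

Splitting $x$ into type averages and deviations shows that $F$ is strongly convex whenever the type frequencies are close to $\nu$.

Let $T$ be the linear part of the state update. "Eigenvalue" refers to its restriction to $\{Ke=0\}$; the remaining eigenvalues of $T$ equal one. Let $r_N(\alpha)$ be the spectral radius of this restriction. The *critical step size* is
$$\alpha_N=\inf\{\alpha>0:r_N(\alpha)\ge1\}.$$
Varying the initial points and affine terms produces every initial error in $\{Ke=0\}$. Thus $r_N>1$ means divergence for almost all such data.

Define the $2d\times2d$ matrices
$$M_\theta(w)=\begin{bmatrix}0&0\\W_\theta&0\end{bmatrix}-\begin{bmatrix}H_\theta\\B_\theta^\top\end{bmatrix}(wI+P_\theta)^{-1}\begin{bmatrix}B_\theta&H_\theta^\top\end{bmatrix},$$
$$M_\pi=\sum_\theta\pi_\theta M_\theta,\qquad Y_\pi(w)=w\big(I-M_\pi(w)\big).$$

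**Definition 1.** The population is *stable* if both of the following hold:

1. $\xi I+Y_\nu(w)$ is invertible whenever $\xi>0$ and $\operatorname{Re}w\ge0$.
2. Every eigenvalue of $M_\nu(0)$ has real part less than one.

It is *unstable* if $\xi I+Y_\nu(w)$ is singular for some $\xi>0$ and $\operatorname{Re}w>0$.

For every population,
$$I-M_\nu(w)\text{ is invertible for }\operatorname{Re}w\ge0. \tag{4}$$
Indeed, given a null vector $\operatorname{col}(u,s)$, put $x_\theta=-(wI+P_\theta)^{-1}(B_\theta u+H_\theta^\top s)$. The Hermitian extension of $\mathcal Q_\nu$ satisfies $\mathcal Q_\nu(x)=-w\sum_\theta\nu_\theta\|x_\theta\|^2$. Hence $x=0$, and then $u=s=0$.

We use three known results.

**Lemma 1** (matrix Bernstein inequality [15]). Let $X_i$ be independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge\varepsilon\Big)\le2N\exp\Big(-\frac{\varepsilon^2}{2\sigma^2+2b\varepsilon/3}\Big).$$

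**Lemma 2** (Kolmogorov–Rogozin inequality [16]). Let $X_j$ be independent real random variables. Suppose each interval of length $h$ contains $X_j$ with probability at most $1-p_j$. Then each such interval contains $\sum_jX_j$ with probability at most $C(\sum_jp_j)^{-1/2}$, for an absolute constant $C$.

**Lemma 3** (method of types [17]). The probability that $m$ agents have a prescribed attainable frequency vector $\pi$ lies between $(m+1)^{-|\Theta|}e^{-m\operatorname{KL}(\pi|\nu)}$ and $e^{-m\operatorname{KL}(\pi|\nu)}$.

## 3 Convergence on Arbitrary Graphs

### 3.1 Auxiliary Results

The first lemma shows that slowly varying graph modes see only the average agent. For $\varepsilon\in(0,1]$, call $\Lambda\in(0,1]$ *$\varepsilon$-admissible* if
$$\max_i(\Pi_\Lambda)_{ii}\le\varepsilon^2/(6\log N).$$

**Lemma 4.** If $\Lambda$ is $\varepsilon$-admissible, then with probability at least $1-2|\Theta|N^{-2}$,
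$$\|\Pi_\Lambda\operatorname{diag}(\chi_\theta-\nu_\theta\mathbf 1)\Pi_\Lambda\|\le\varepsilon\quad\text{for all }\theta. \tag{5}$$
For large $N$ and a constant $c_\varepsilon>0$, the level $c_\varepsilon a_{\min}/\log^2N$ is $\varepsilon$-admissible on every graph. On the torus, so is $c_\varepsilon(\log N)^{-2/D}$.

*Proof.* Let $b=\max_i(\Pi_\Lambda)_{ii}$, and let $p_i$ be the columns of $\Pi_\Lambda$. Apply Lemma 1 to $X_i=(\chi_{\theta,i}-\nu_\theta)p_ip_i^\top$, for which $\sigma^2\le b/4$. The failure probability for each type is at most $2Ne^{-\varepsilon^2/(2b)}\le2N^{-2}$.

Let $f$ be a unit vector in the range of $\Pi_\Lambda-K$ with $f_i=m>0$. Since $f$ has mean zero, a simple path from $i$ reaches a vertex where $f\le m/2$. Stop at the first such vertex. The path has at most $4/m^2$ edges, so Cauchy–Schwarz gives $\Lambda\ge\mathcal E(f)\ge a_{\min}m^4/16$. Maximizing over $f$ yields
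$$(\Pi_\Lambda)_{ii}\le1/N+4\sqrt{\Lambda/a_{\min}}.$$
On the torus, counting eigenvalues gives $(\Pi_\Lambda)_{ii}\le(1/n+\sqrt{D\Lambda})^D$. ∎

Next we reduce the eigenvalue problem to the trackers. For $0<\eta\le(1-\beta)/8$, let
$$Z_\eta=\{z\in\mathbb C:|z|\ge1-\eta|z-1|\}.$$
This set contains $\{|z|\ge1\}$. Put
$$w=\frac{(z-1)(z-\beta)}{\alpha((1+\gamma)z-\gamma)},\qquad h_z(\lambda)=\frac{z-1}{z-1+\lambda},\qquad G_z=h_z(\mathcal L),$$
with $h_z(0)=1$. Matrices $P,B,W,H,M$ without subscripts are block diagonal over the agents.

**Lemma 5.** For $z\in Z_\eta$ and $\lambda\in(0,1]$, we have $|h_z(\lambda)|\le\min\{3,2|z-1|/\lambda\}$. Such a $z$ is an eigenvalue exactly when
$$wI+P+BG_zH+H^\top G_zB^\top+H^\top G_zWG_zH \tag{6}$$
is singular, and then $|z-1|\le C\tau$. If $wI+P$ is invertible, an equivalent condition is that $I-G_zM(w)$ is singular.

*Proof.* We have $|z-1+\lambda|\ge\lambda-\eta|z-1|$ and $|z-1|\le|z-1+\lambda|+\lambda$. These give both bounds on $h_z$.

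Substituting a solution proportional to $z^k$ into the homogeneous form of (2)–(3) gives
$$\begin{gathered}(wI+P)y+Bu+H^\top s=0,\qquad e=\operatorname{col}(Hy,B^\top y+Wu)-v,\\(z-1)e=\mathcal Lv,\qquad Ke=0.\end{gathered} \tag{7}$$
The last three equations amount to $u=G_zHy$ and $s=G_z(B^\top y+Wu)$. Eliminating $v$ gives (6), and eliminating $y$ gives $v=G_zM(w)v$.

Since $\|G_z\|\le3$, singularity of (6) forces $|w|\le C$. On $Z_\eta$ we have $|z|\ge(3+\beta)/4$, so $|z-1|\le C\tau|w|$. ∎

**Lemma 6.** For a stable population there are $\eta,\varepsilon,\tau_0,c>0$ with the following property. If $\tau\le\tau_0$ and (5) holds, every eigenvalue in $Z_\eta$ satisfies
$$c\Lambda\le|z-1|\le C\tau.$$

*Proof.* Let $\Omega$ be the closure of the set of pairs $(w,w/(w+\xi))$ with $w\ne0$, $\operatorname{Re}w\ge0$ and $\xi\ge0$. The closure adds only pairs $(w,0)$ and pairs $(0,h)$ with $\operatorname{Re}(1/h)\ge1$. By Definition 1 and (4), $I-hM_\nu(w)$ is invertible on $\Omega$. Its inverse is therefore bounded near the compact set $\Omega\cap\{|w|\le C\}$.

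Let $z\in Z_\eta$ be an eigenvalue and put $\zeta=(z-1)/\tau$. Lemma 5 and the definition of $Z_\eta$ give
$$|\zeta|\le C,\qquad w=\zeta(1+O(\tau)),\qquad\operatorname{Re}\zeta\ge-(\eta+C\tau)|\zeta|.$$
Since $h_z(\lambda)=\zeta/(\zeta+\lambda/\tau)$, every pair $(w,h_z(\lambda))$ lies within $O(\eta+\tau)$ of $\Omega$. For small $\eta$ and $\tau_0$, it follows that $\|M(w)\|\le C$ and $\|(I-G_zM_\nu(w))^{-1}\|\le C$.

Write $\Pi=\Pi_\Lambda$. By (5), $\Pi M\Pi=\Pi M_\nu+O(\varepsilon)$. Also $\|(I-\Pi)G_z\|\le2|z-1|/\Lambda$. With respect to the ranges of $\Pi$ and $I-\Pi$,
$$I-G_zM=\begin{bmatrix}I-G_zM_\nu&O(1)\\0&I\end{bmatrix}+O\Big(\varepsilon+\frac{|z-1|}{\Lambda}\Big).$$
The triangular matrix has a bounded inverse. For small $\varepsilon$, singularity therefore requires $|z-1|\ge c\Lambda$. ∎

### 3.2 Main Results

**Theorem 1.** For a stable population there are $\varepsilon,c>0$ such that the following holds on every graph. If $\Lambda$ is $\varepsilon$-admissible, then with probability at least $1-2|\Theta|N^{-2}$, algorithm (2) converges linearly to the minimizer for all $0<\alpha\le c\Lambda$. In particular, w.h.p.,
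$$\alpha_N\ge\frac{c\,a_{\min}}{\log^2N}\ \text{ on every graph},\qquad \alpha_N\ge\frac{c}{(\log N)^{2/D}}\ \text{ on the torus}.$$
If there is only one type, then $\alpha_N\ge c$ on every graph.

*Proof.* Assume (5). For $\alpha\le c\Lambda$ with $c$ small, the two bounds in Lemma 6 are incompatible, so no eigenvalue lies in $Z_\eta$. Testing (5) on $\mathbf 1$ shows that the type frequencies are within $\varepsilon$ of $\nu$. Hence $F$ is strongly convex, and its minimizer gives the fixed point of (2). Now apply Lemma 4. With one type, (5) holds for $\Lambda=1$. ∎

For nonquadratic costs we replace Definition 1 by a monotonicity condition. Given $(x,v)$ and $(x',v')$, let tildes denote the increments between them, and put
$$S_\theta=\langle\tilde x,\tilde g_\theta\rangle+\langle\tilde v,Q(\tilde v-\tilde\psi_\theta)\rangle-\mu\|\tilde x\|^2-\mu\|\tilde v\|^2 .$$

**Definition 2.** The population is *dissipative* if there are a symmetric $Q\succeq0$ and $\mu>0$ such that
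$$\sum_\theta\nu_\theta S_\theta(x_\theta,v;x'_\theta,v')\ge0$$
for all $(x_\theta)$, $(x'_\theta)$, $v$ and $v'$.

**Theorem 2.** For a dissipative population, not necessarily quadratic, there are $\varepsilon,c>0$ with the following property. On the event (5), $F$ is strongly convex, and (2) converges linearly to its minimizer from every initial point for all $0<\alpha\le c\Lambda$.

If each $S_\theta$ is itself nonnegative, the conclusion holds for all $0<\alpha\le c$, on every graph and for every assignment of types.

*Proof.* See Appendix 8.1. ∎

**Remark 1.** A dissipative quadratic population is stable. Suppose $v=hM_\nu(w)v$ with $(w,h)\in\Omega$ and $h\ne0$, and define $x_\theta$ as in the proof of (4). Then $g_\theta=-wx_\theta$ and $\sum_\theta\nu_\theta\psi_\theta=v/h$. Since $\operatorname{Re}(1/h)\ge1$, the Hermitian version of Definition 2 forces $v=0$.

## 4 Critical Step Sizes on Tori

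In this section the graph is the torus, $D$ is fixed, and $N\to\infty$.

### 4.1 Auxiliary Results

We first describe the eigenvalues within $O(\lambda_2)$ of one.

**Lemma 7.** Suppose $\lambda_2/\tau\to t\in[0,\infty)$. Let $\mathcal D=\{\sigma:\operatorname{Re}(t\sigma)>-\min_\theta\lambda_{\min}(P_\theta)\}$. Let $\mathcal Z\subset\mathcal D$ be the discrete set on which one of
$$I-M_\nu(t\sigma),\qquad\|k\|^2I+\sigma\big(I-M_\nu(t\sigma)\big)\quad(k\in\mathbb Z^D\setminus\{0\}) \tag{8}$$
is singular. Rescale eigenvalues by $\sigma=(z-1)/\lambda_2$. Then a fixed compact subset of $\mathcal D\setminus\mathcal Z$ w.h.p. contains no eigenvalue. A fixed neighbourhood of a point of $\mathcal Z$ w.h.p. contains one.

*Proof.* Locally uniformly in $\sigma$, we have $w=t\sigma+o(1)$. By (7), $z$ is an eigenvalue exactly when
$$\mathcal L/\lambda_2+\big(K+\sigma(I-K)\big)\big(I-M(w)\big)$$
is singular. The level $\Lambda=\sqrt{\lambda_2}$ is $\varepsilon_N$-admissible for some $\varepsilon_N\to0$. On the range of $I-\Pi_\Lambda$, the diagonal block of this matrix has an inverse of norm $O(\lambda_2/\Lambda)=o(1)$.

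By (5), the Schur complement therefore differs by $o(1)$ from a block diagonal matrix. Its blocks are those of (8), with the ratios $\lambda/\lambda_2$ in place of $\|k\|^2$. The ratio indexed by $k$, with $|k_j|\le n/2$, is at least $c\|k\|^2$ and tends to $\|k\|^2$. Thus the blocks have uniformly bounded inverses on compact subsets of $\mathcal D\setminus\mathcal Z$. This proves the first claim. The argument principle on a small circle proves the second. ∎

We next describe eigenvalues at distance of order $\tau$ from one. Put
$$\ell=(4D\tau)^{-1/2}.$$
Extend functions on the torus periodically, and regard them as step functions on $\mathbb R^D$ with cells of side $1/\ell$. Then $\mathcal L/\tau$ is the finite-difference version of $-\Delta$.

The operator $\mathcal K=(I+\mathcal L/\tau)^{-1}$ is convolution with the law of a random walk at an exponential time. By the local central limit theorem and Scheffé's lemma, its density converges in $L^1$ to the kernel $k_0$ of $(1-\Delta)^{-1}$. Hence
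$$\sup_{\|f\|_\infty\le1}\|\mathcal Kf-k_0*f\|_\infty\to0\qquad(\tau\to0). \tag{9}$$
By (7), when $\zeta\ne0$ and $M(w)$ is defined, $z=1+\tau\zeta$ is an eigenvalue exactly when
$$\mathcal F(\zeta)=I-\mathcal K\big[I-\zeta(I-M(w))\big]$$
is singular.

**Definition 3.** A *profile* is a measurable map $p$ from $\mathbb R^D$ to the probability vectors on $\Theta$. Its *entropy* is
$$J(p)=\int_{\mathbb R^D}\operatorname{KL}(p(t)|\nu)\,dt .$$
A number $w$ with $\operatorname{Re}w\ge0$ is a *root* of $p$ if
$$-\Delta v+Y_{p(\cdot)}(w)v=0 \tag{10}$$
has a bounded nonzero distributional solution.

**Lemma 8.** Consider any sequence of tori and type assignments, with $\tau\to0$ and $\zeta\to w_*$, where $\operatorname{Re}w_*\ge0$. Suppose there are vectors with $\|v\|_\infty=1$ and $\|\mathcal F(\zeta)v\|_\infty\to0$. Then, along a subsequence, suitable translates of $\chi=(\chi_\theta)$ converge weak-* to a profile with root $w_*$.

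*Proof.* Translate so that $\|v(0)\|=1$. By (9), $v$ is uniformly within $o(1)$ of the convolution of $k_0$ with a bounded function. Such convolutions are equicontinuous. Along a subsequence, $v$ therefore converges locally uniformly to some $v_*\ne0$, while $\chi$ converges weak-* to some $p$. Since $k_0\in L^1$, we can pass to the limit:
$$v_*=k_0*[(I-Y_p(w_*))v_*].$$
This is (10). ∎

### 4.2 Main Results

For an unstable population, let $\xi_-$ be the supremum of the $\xi>0$ for which $\xi I+Y_\nu(w)$ is singular at some $w$ with $\operatorname{Re}w>0$. Define $\xi_+$ in the same way with $\operatorname{Re}w\ge0$. Both are finite. Indeed, $M_\nu(w)$ tends to a nilpotent matrix as $|w|\to\infty$, so singularity confines $w$, and hence $\xi$, to a bounded set.

**Theorem 3.** For an unstable population and every $\varepsilon>0$, w.h.p.,
$$\frac1{\xi_+}-\varepsilon\le\frac{\alpha_N}{(1-\beta)(1-\rho)}\le\frac1{\xi_-}+\varepsilon .$$

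*Proof.* Let $\xi I+Y_\nu(w)$ be singular with $\operatorname{Re}w>0$, and take $\tau=\lambda_2/\xi$. In Lemma 7 we have $t=\xi$, and the block with $\|k\|=1$ is singular at $\sigma=w/\xi$. Hence there is w.h.p. an eigenvalue with $\operatorname{Re}z>1$. This gives the upper bound.

For the lower bound, fix $\xi'>\xi_+$ and let $\tau\le\lambda_2/\xi'$. Every Laplacian eigenvalue then satisfies $\lambda/\tau\in\{0\}\cup[\xi',\infty)$. The proof of Lemma 6 needs invertibility only on the corresponding closed subset of $\Omega$, where it follows from (4) and the definition of $\xi_+$. Thus, w.h.p., any eigenvalue with $|z|\ge1$ would give $c(\log N)^{-2/D}\le C\tau=O(n^{-2})$. This is impossible for large $N$. ∎

For a stable population define, with $\inf\emptyset=\infty$,
$$\begin{aligned}J_-&=\inf\{J(p):p\text{ has a root }w\ne0\text{ with }\operatorname{Re}w\ge0\},\\J_+&=\inf\{J(p):p\text{ has a root with }\operatorname{Re}w>0\}.\end{aligned}$$
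Thus $J_+$ is the least entropy needed to create an unstable cluster, and $J_-$ also admits marginally stable clusters.

**Theorem 4.** For a stable population and all real $J'<J_-$ and $J''>J_+$, w.h.p.,
$$J'\le\Big(\frac{4D\,\alpha_N}{1-\beta}\Big)^{D/2}\log N\le J''.$$
The lower bound also holds when $J_+=\infty$.

In particular, if $J_-=J_+=J_*<\infty$, then in probability
$$\alpha_N\sim\frac{1-\beta}{4D}\Big(\frac{J_*}{\log N}\Big)^{2/D}.$$

*Proof.* The upper bound is proved in Appendix 8.2. For the lower bound, assume $J'>0$ and put $\ell_0=(\log N)^{1/D}$. Given an integer $j$ and a site, form a window centered there from $(2j^2)^D$ cubes of side $\lfloor\ell_0/j\rfloor$. Let $\pi_U$ be the frequency vector in a cube $U$. By Lemma 3, the inequality
$$\sum_U|U|\operatorname{KL}(\pi_U|\nu)\le(1+1/j)\log N \tag{11}$$
fails with probability at most $(\log N)^{O_j(1)}N^{-1-1/j}$. If $j_N\to\infty$ slowly enough, then w.h.p. (11) holds at every site for all $j\le j_N$. We intersect this event with (5) for $\Lambda=c(\log N)^{-2/D}$.

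On this event, every weak-* limit $p$ of translates of $\chi$ at scale $\ell_0$ has $J(p)\le1$. To see this, pass to the limit in (11) for fixed $j$. Then let $j\to\infty$, using Lebesgue differentiation and Fatou's lemma. At a scale $\ell$ comparable to $\ell_0$, the bound becomes $J(p)\le\lim(\ell_0/\ell)^D$ along any subsequence where the limit exists.

Suppose that, for infinitely many $N$, some assignment in this event has an eigenvalue $|z|\ge1$ at a step with $(\ell_0/\ell)^D\le J'$. Lemma 6 gives
$$c(\log N)^{-2/D}\le|z-1|\le C\tau .$$
Hence $\ell/\ell_0$ and $|\zeta|$ stay bounded away from zero and infinity. By Lemma 8, some profile with $J(p)\le J'$ has a nonzero root. This contradicts $J'<J_-$. ∎

The next result gives a simple condition under which the logarithm is necessary. It also excludes convergence at any larger step.

**Theorem 5.** Suppose that $\mathcal Q_\pi$ takes a negative value for some probability vector $\pi$. Then w.h.p. $r_N(\alpha)>1$ for every $\alpha\ge C(\log N)^{-2/D}$.

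*Proof.* Choose $(x_\theta)$ and $w_1>0$ with
$$m:=\mathcal Q_\pi(x)+w_1\sum_\theta\pi_\theta\|x_\theta\|^2<0.$$
Take $z=1+\tau w_1$, and define $\ell$ and $\mathcal K$ with $\tau w_1$ in place of $\tau$. Then $G_z=\mathcal K$.

On a cube $U$ of side $\lceil R\ell\rceil$, prescribe a pattern of types whose indicators converge weak-* to $\pi$ as $\ell\to\infty$. Put $X_i=x_{\theta_i}$ on $U$ and $X_i=0$ elsewhere. By (9), on the rescaled cube,
$$G_zHX\to(k_0*\mathbf 1_U)\sum_\theta\pi_\theta H_\theta x_\theta .$$
Everywhere, $G_zHX$ is bounded by $C\mathcal K\mathbf 1_U$. Consequently, whatever the types outside $U$, the quadratic form of (6) at $X$, divided by $\ell^D$, has upper limit at most
$$mR^D+C\|k_0*\mathbf 1_U-\mathbf 1_U\|_{L^1}=(m+o_R(1))R^D.$$
Fix $R$ so that this is negative. Take $\ell^D=c\log N$, with $c$ so small that the pattern has probability at least $N^{-1/2}$. It then occurs w.h.p. in one of the $N^{1-o(1)}$ disjoint cubes.

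For this $z$, the real symmetric matrix (6) has a negative eigenvalue. Increasing $\alpha$ decreases $w$ and preserves that property. For any fixed $\alpha$, (6) becomes positive definite as $z\to+\infty$. It is therefore singular at some real $z>1$. ∎

## 5 Discussion

We can now answer the question of [2] about momentum, for coupled problems on large tori. For a stable population, put
$$c_\nu=\min\Big\{\operatorname{Re}\frac1{1-m}:\ m\text{ an eigenvalue of }M_\nu(0)\Big\}>0 .$$

**Theorem 6.** Let the population be stable. On the torus, suppose that $\alpha/(1-\rho)\to\infty$ and $\alpha\le c(\log N)^{-2/D}$, with $c$ as in Theorem 1. Then, in probability,
$$\frac{1-r_N(\alpha)}{1-\rho}\to c_\nu .$$

*Proof.* The proof of Theorem 1 shows that w.h.p. every eigenvalue satisfies $|z|<1-\eta|z-1|$. Write $z=1+\lambda_2\sigma$. Eigenvalues with $|\sigma|\ge2c_\nu/\eta$ have $|z|\le1-2c_\nu\lambda_2$.

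For bounded $\sigma$, we have $|z|=1+\lambda_2\operatorname{Re}\sigma+O(\lambda_2^2)$. Apply Lemma 7 with $t=0$. By (4), $\mathcal Z$ consists of the points $-\|k\|^2/(1-m)$ with $k\ne0$. Their largest real part is $-c_\nu$. ∎

The limit is the same for DAGT, DAGT-HB and DAGT-NES, and it does not depend on the step size within this range. In Theorems 3 and 4, momentum only multiplies the critical step by $1-\beta$.

For the example in [2], $B_\theta=W_\theta=0$, so $M_\nu(0)$ is nilpotent and $c_\nu=1$. This agrees with the factor $\rho$ found there. Coupling can make $c_\nu$ arbitrarily small, as Section 6.2 shows.

## 6 Examples

### 6.1 The Optimal Placement Problem

Let $f_i=\omega\|x_i-r_i\|^2+\|x_i-u\|^2$ with $\omega>0$, and let $\phi_i(x_i)=x_i$. There is one type. In each coordinate, $I-hM_\nu(w)$ is singular exactly when $w+2\omega+2(1-h)^2=0$. Setting $h=w/(w+\xi)$ gives
$$(w+2\omega)(w+\xi)^2+2\xi^2=0 .$$
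By the Routh criterion, all roots lie in the open left half-plane exactly when $(\xi+2\omega)^2>\xi$. The eigenvalues of $M_\nu(0)$ are $(1\pm i\sqrt\omega)^{-1}$, with real part less than one. There is thus a transition at $\omega=1/8$.

- For $\omega>1/8$, a constant step converges on every graph, and $c_\nu=1$.
- For $\omega<1/8$, we have $\xi_-=\xi_+$, and on the torus
$$\alpha_N\sim\frac{2(1-\beta)(1-\rho)}{1-4\omega+\sqrt{1-8\omega}} .$$

The second case occurs even though all agents have the same positive definite Hessian.

### 6.2 A Cournot Model

Let $f_\theta=\varphi_\theta(x)+bxu$ and $\phi_\theta(x)=x$, with scalar $x$ and fixed $b\ne0$. Take $Q=\operatorname{diag}(|b|,1/|b|)$, and write $\bar x=\sum_\theta\nu_\theta\tilde x_\theta$. The $\nu$-average of the two inner products in $S_\theta$ is
$$\sum_\theta\nu_\theta\tilde x_\theta\tilde\varphi'_\theta+\begin{cases}b\tilde u^2+\tilde s^2/b,&b>0,\\-2|b|\bar x^2+|b|(\tilde u-\bar x)^2+(\tilde s+|b|\bar x)^2/|b|,&b<0.\end{cases}$$

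**Competing producers ($b>0$).** For smooth, strongly convex generation costs, each $S_\theta$ is nonnegative when $\mu$ is small. By Theorem 2, a constant step converges globally on every graph. For $\varphi_\theta=\frac12P_\theta x^2$, the eigenvalues of $M_\nu(0)$ are $0$ and $-2b\sum_\theta\nu_\theta/P_\theta$. Hence
$$c_\nu=\Big(1+2b\sum_\theta\nu_\theta/P_\theta\Big)^{-1}.$$
With one type, $c_\nu=1/\kappa$, where $\kappa$ is the condition number of $F$. In the range of Theorem 6, all three algorithms therefore have $1-r_N\sim(1-\rho)/\kappa$.

**Complementary producers ($b<0$).** The population is dissipative whenever its average cost is strongly convex. For quadratic costs this means $2|b|\sum_\theta\nu_\theta/P_\theta<1$. If every $P_\theta>2|b|$, a constant step again converges. If some $P_\theta<2|b|$, however rare that type is, Theorems 1 and 5 give
$$\alpha_N\asymp(\log N)^{-2/D}.$$

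In this last case $J_+$ is finite. Let $p$ be concentrated on that type inside a ball and equal to $\nu$ outside. For $v=\operatorname{col}(u,bu)$, equation (10) becomes
$$-\Delta u+w\Big(1-2|b|\sum_\theta\frac{p_\theta}{w+P_\theta}\Big)u=0 .$$
For a small fixed $w>0$ and a large ball, this self-adjoint operator has a negative eigenvalue. For large $w$ it is positive definite, and its essential spectrum is positive for every $w>0$. Hence $p$ has a positive root.

## 7 Conclusion

The step size of aggregative gradient tracking need not be governed by the spectral gap. On a ring, where the earlier guarantee is of order $N^{-4}$, the critical step can be of order $N^{-2}$, $(\log N)^{-2}$ or $1$, depending on the population. For stable populations on large tori, a fixed momentum leaves the leading term of the convergence rate unchanged.

Some cases remain open. We have not proved that $J_-=J_+$, and we do not classify marginal populations or all populations with $J_+=\infty$. Momentum tending to one with $N$ and nonlinear aggregation maps are also outside these results.

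## 8 Appendix

### 8.1 Proof of Theorem 2

**Step 1: a static inequality.** Fix $v'\in\mathbb R^{2d}$ and define
$$\Phi_\theta(v)=\inf_{x,x'}\Big\{S_\theta(x,v;x',v')+\frac\mu2\|\tilde x\|^2\Big\}.$$
Dissipativity gives $\sum_\theta\nu_\theta\Phi_\theta\ge0$. Varying one type at a time also gives $S_\theta\ge0$ when $v=v'$.

By the Lipschitz assumptions, the expression in braces is at least $\frac\mu2\|\tilde x\|^2-C\|\tilde x\|\|\tilde v\|-C\|\tilde v\|^2$. It is $O(\|\tilde v\|^2)$ at $x=x'$. So the infimum may be restricted to $\|\tilde x\|\le C\|\tilde v\|$. Uniformly in $v'$, we obtain $|\Phi_\theta(v)|\le C_1\|\tilde v\|^2$ and
$$|\Phi_\theta(v_1)-\Phi_\theta(v_2)|\le C(\|\tilde v_1\|+\|\tilde v_2\|)\|v_1-v_2\| .$$
Therefore $\Psi_\theta=(\Phi_\theta+(C_1+1)\|\tilde v\|^2)^{1/2}$ is Lipschitz and lies between $\|\tilde v\|$ and $C\|\tilde v\|$.

Now let $v=(v_i)$ vary over the agents. Since $\sum_\theta(\chi_{\theta,i}-\nu_\theta)=0$,
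$$\sum_i\Phi_{\theta_i}(v_i)\ge\sum_\theta\sum_i(\chi_{\theta,i}-\nu_\theta)\Psi_\theta(v_i)^2 .$$
For any $f\in\mathbb R^N$, (5) and $\|(I-\Pi_\Lambda)f\|^2\le\mathcal E(f)/\Lambda$ give
$$\Big|\sum_i(\chi_{\theta,i}-\nu_\theta)f_i^2\Big|\le\varepsilon\|f\|^2+2\|f\|\sqrt{\mathcal E(f)/\Lambda}.$$
Apply this to $f_i=\Psi_\theta(v_i)$, for which $\mathcal E(f)\le C\mathcal E(v)$. For small $\varepsilon$, all stacked $x,x',v$ and every common reference $v'$, we get
$$\langle\tilde x,\tilde g\rangle+\langle\tilde v,Q(\tilde v-\tilde\psi)\rangle\ge\frac\mu2\big(\|\tilde x\|^2+\|\tilde v\|^2\big)-\frac C\Lambda\mathcal E(v). \tag{12}$$
If each $S_\theta\ge0$, then (12) holds without its last term for every assignment, and we take $\Lambda=1$ below.

Choose $v$ and $v'$ to be the exact tracker values at $x$ and $x'$. The term with $Q$ and the energy both vanish, so (12) shows that $F$ is strongly convex. Let $(x^*,v^*,e^*)$ be the fixed point given by its minimizer. From now on, tildes denote deviations from this point.

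**Step 2: summation over time.** Start from any state with $Ke_0=0$ and error norm $R$. Put
$$\Sigma^2=\sum_{k=0}^m\big(\|\tilde y_k\|^2+\|\tilde v_k\|^2\big).$$
Constants in $O_*(\cdot)$ may depend on the graph and $\alpha$, but not on $m$ or the initial state.

Let $d_k=x_k-x_{k-1}$. Since $d_{k+1}=\beta d_k-\alpha g_k$, the $\ell^2$ norm of $d_0,\dots,d_{m+1}$ is at most $C\tau\Sigma+O_*(R)$. The vector $p_k=\tilde x_k+\beta d_k/(1-\beta)$ satisfies $p_{k+1}=p_k-\tau g_k$ and $\tilde y_k=p_k+O(\|d_k\|)$. Telescoping $\|p_k\|^2$ gives
$$\sum_{k\le m}\langle\tilde y_k,g_k\rangle\le C\tau\Sigma^2+O_*(R^2+R\Sigma). \tag{13}$$

Let $b_k=\psi_{k+1}-\psi_k$, with first component $b_k^u=\phi(y_{k+1})-\phi(y_k)$. From (2),
$$u_{k+1}-u_k=b^u_k-\sum_{j<k}\mathcal LA^{k-1-j}b^u_j-\mathcal LA^k\tilde u_0 .$$
On each graph mode, the impulse response from $b^u$ has $\ell^1$ norm at most two, because $A\succeq0$. Hence the $\ell^2$ norm of $b_0,\dots,b_m$ is also at most $C\tau\Sigma+O_*(R)$.

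Next, $\tilde v_{k+1}=A\tilde v_k+b_k$ and $\|A\tilde v_k\|^2\le\|\tilde v_k\|^2-\mathcal E(v_k)$. Summing gives
$$\sum_{k\le m}\mathcal E(v_k)\le C\tau\Sigma^2+O_*(R^2+R\Sigma). \tag{14}$$
Finally, telescope the nonnegative quantity $\tilde e_k^\top(\mathcal L^+\otimes Q)\tilde e_k$ using (3), where $\mathcal L^+$ is the pseudoinverse. This gives
$$-\sum_{k\le m}\langle\tilde v_k,Q\tilde e_k\rangle\le C\sum_{k\le m}\mathcal E(v_k)+O_*(R^2). \tag{15}$$

Since $\tilde v_k-\tilde\psi_k=-\tilde e_k$, inequalities (12)–(15) imply
$$\frac\mu2\Sigma^2\le C\frac\tau\Lambda\Sigma^2+O_*(R^2+R\Sigma).$$
For $\tau\le c\Lambda$, we conclude that $\Sigma=O_*(R)$ uniformly in $m$.

Thus the state error norms $R_k$ satisfy $\sum_{k\ge0}R_k^2\le C_*R_0^2$. Applying this from time $k$, the tails $t_k=\sum_{j\ge k}R_j^2$ satisfy $t_k\le C_*(t_k-t_{k+1})$. They therefore decay geometrically. ∎

### 8.2 Proof of the Upper Bound in Theorem 4

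Choose a profile $p$ with $J(p)<J''$ and a root $w_0$ with $\operatorname{Re}w_0>0$. Choose $\tau$ so that $\ell^D=(\log N)/J''$. We show that w.h.p. $r_N>1$ at this step.

**Step 1: the roots of $p$.** For $\operatorname{Re}w>0$, stability and (4) show that $Y_\nu(w)$ has no eigenvalue in $(-\infty,0]$. By the holomorphic functional calculus, $(-\Delta+Y_\nu(w))^{-1}$ is convolution with an $L^1$ kernel $\Gamma_w$, analytic in $w$. Bounded solutions of (10) are the fixed points of
$$v\mapsto\Gamma_w*[(Y_\nu(w)-Y_p(w))v].$$
In particular, the constant profile $\nu$ has no root in this half-plane.

Pinsker's inequality gives $p-\nu\in L^2\cap L^\infty$. So this operator maps the unit ball of bounded continuous functions to an equicontinuous family that vanishes uniformly at infinity. The operator is therefore compact, and every bounded solution tends to zero at infinity.

Large real $w$ are not roots. Indeed, (10) reads $v=w(w-\Delta)^{-1}M_pv$, which gives $\|u\|_\infty\le C\|v\|_\infty/w$ and then $\|s\|_\infty\le C\|v\|_\infty/w$. By the analytic Fredholm theorem, the roots in the open right half-plane are isolated.

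Let $C_0>|w_0|$ exceed the constant of Lemma 5. Choose $\delta\in(0,\operatorname{Re}w_0)$ that is not the real part of any root. List the roots with $\operatorname{Re}w>\delta$ and $|w|\le C_0$ as $w_0,\dots,w_r$.

**Step 2: one cluster on a small torus.** Let $j=j_N\to\infty$ slowly. A *box* is a cube of side $(1+o(1))\log^5N$, tiled by small cubes of side $\lfloor\ell/j\rfloor$. Its *core* consists of the central $(2j^2)^D$ small cubes.

Let $\mathcal A$ be the set of core assignments whose frequencies in each small cube are the rounded averages of $p$ over that cube. By Lemma 3 and convexity of relative entropy, if $j$ grows slowly enough,
$$\mathbb P(\mathcal A)\ge\exp\big(-\ell^D(J(p)+o(1))\big)=N^{-J(p)/J''-o(1)}. \tag{16}$$
Call the rest of the box *typical* if each of its small cubes has frequencies within $1/j$ of $\nu$. By Hoeffding's inequality this holds w.h.p.

Close the box into a torus, and consider any sequence of assignments with core in $\mathcal A$ and typical exterior. Integrals of $\chi-p$ over cubes of any fixed rescaled size tend to zero, uniformly in their position in the box. Hence every weak-* limit of translates of $\chi$ is either a translate of $p$ or the constant $\nu$. By Lemmas 5 and 8, every eigenvalue satisfies
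$$|z|\le1+\delta\tau\qquad\text{or}\qquad z=1+\tau(w_i+o(1))\text{ for some }i. \tag{17}$$

At least one eigenvalue is of the second kind. To prove this, take a small closed disc about $w_0$ in $\{\operatorname{Re}\zeta>\delta\}$ that contains no other root. By Lemma 8, $\|\mathcal F(\zeta)^{-1}\|_\infty$ is uniformly bounded on its boundary for large $N$. If $\mathcal F$ were invertible throughout the disc along a subsequence, the maximum principle would also bound $\|\mathcal F(w_0)^{-1}\|_\infty$.

On the other hand, sample a nonzero solution $v$ of (10) at $w_0$ on the box. This solution is uniformly continuous and vanishes at infinity. Together with (9) and the uniform weak convergence of $\chi-p$, this gives $\|\mathcal F(w_0)v\|_\infty\to0$, a contradiction.

**Step 3: a polynomial that detects the cluster.** Put
$$q_0(z)=1-\prod_{i=0}^r\Big(1-\big(e^{-w_i}z^{\lceil1/\tau\rceil}\big)^m\Big).$$
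For a large fixed $m$ and large $N$, we have $|q_0|\le1/10$ on the first set in (17) and $|q_0-1|\le1/10$ on the second.

The purification map $\varpi(y)=3y^2-2y^3$ of [18] satisfies $\varpi(1-y)=1-\varpi(y)$, and $|\varpi(y)|\le4|y|^2$ for $|y|\le1/10$. Obtain $q$ by applying $\varpi$ to $q_0$ a total of $\lceil\log_2(4\log N)\rceil$ times. Then $|q|\le N^{-3}$ on the first set and $|q-1|\le N^{-3}$ on the second. Since $1/\tau=O(\log^2N)$, we have $\deg q\le\log^4N$ for large $N$.

Let $X=\operatorname{Re}\operatorname{tr}q(T)$, the trace being over the full state space. We have shown two facts.

- For the small tori of Step 2, $X\ge1-o(1)$.
- For any torus with at most $N$ sites and no eigenvalue outside the closed unit disc, $|X|=O(N^{-2})$.

**Step 4: the large torus.** The matrix $T$ couples only neighbouring sites. Hence $X$ is a sum over sites of terms that depend only on the types within distance $\deg q$.

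Place $N^{1-o(1)}$ disjoint boxes in the large torus, and condition on all types outside their cores. No term depends on two cores, so
$$X=\text{constant}+\sum_bX_b,$$
where $X_b$ depends only on core $b$ and these variables are independent. Changing core $b$ changes $X_b$ by exactly the change in $X$ on the small torus formed from box $b$.

Let $\mathcal B_b$ be the set of core assignments for which that small torus has no eigenvalue outside the closed unit disc. Call the box *good* if its exterior is typical and $\mathcal B_b$ has conditional probability at least $1/2$. Theorem 1 applies to the small torus, because $\tau=o((\log\log N)^{-2/D})$. By Markov's inequality, each box is good with probability $1-o(1)$. So w.h.p. at least half the boxes are good.

In a good box, Step 3 shows that every value of $X_b$ on $\mathcal A$ exceeds every value on $\mathcal B_b$ by more than $1/2$. Any interval of length $1/2$ thus contains $X_b$ with probability at most $1-\min\{\mathbb P(\mathcal A),1/2\}$. Lemma 2 and (16) give
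$$\mathbb P(|X|\le1/4)\le N^{-(1-J(p)/J'')/2+o(1)}+o(1)\to0 .$$
By the second fact in Step 3, the large torus w.h.p. has an eigenvalue outside the closed unit disc. ∎
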